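# A SHORT PROOF OF CONSISTENCY FOR SETS OF SIMILAR-PERFORMING ACTIONS BUILT FROM IID SIMULATION OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marrero (2022) uses batched simulation output to find the actions of a finite Markov decision process that are statistically indistinguishable from a control. This paper gives a short, self-contained proof of the main theorem of that work. The output is assumed to be independent and identically distributed (iid), with the action values as means, finite variances, and nondegenerate comparisons. If the number and size of the batches both diverge, at any rates, the computed set equals the ideal set with probability tending to one, and the simultaneous confidence intervals have asymptotically exact coverage. The proof rests on the central limit theorem and two mean-square calculations. A counterexample shows that, without further conditions, the set equality cannot be strengthened to hold almost surely from some point on.

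## 1 INTRODUCTION

A decision maker who evaluates a policy in a Markov decision process (MDP) may want to know which other actions would serve about as well. Marrero (2022) answers this question with simulation-based multiple comparisons with a control (SBMCC), which estimates a critical value from nonoverlapping batches. Theorem 1 of that work states that the output is a set of α-nonsignificant actions "with probability 1 as $N\to\infty$", where $N$ is the sample size. Its proof uses the Glivenko–Cantelli theorem, Pólya's theorem, the probability integral transform, a theorem on sample quantiles, and two lemmas from Marrero et al. (2021).

The other available route is subsampling theory (Politis and Romano 1994). Politis (2021) treats nonoverlapping blocks, and Romano and Shaikh (2012) treat studentized maxima. The usual argument first replaces the estimated center of every block statistic by the true center, and then shows that the replacement has a negligible effect on the empirical distribution. SBMCC also needs consistency of the batch means variance estimator. Estimators of this kind have been studied for dependent data, through mean-square error calculations (Damerdji 1995) or uniform integrability (Tewes et al. 2019).

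The proof given here examines only two batches to control the critical value, and expands one square to control the variance. The first device is due to Hoeffding (1952), who introduced it for permutation tests. Bücher and Kojadinovic (2019) develop it for the bootstrap. The second is a standard calculation for quadratic forms. The contribution is the observation that these two steps suffice.

### 1.1 Contributions

1. **A short proof of the main theorem.** Under the iid, finite-variance sampling model of Marrero (2022), the computed and ideal sets agree with probability tending to one. The complete proof is Appendix A.1. It uses no uniform convergence, truncation, higher moments, or rate conditions, and it allows common random numbers when the comparisons remain nondegenerate.
2. **A clarification of "with probability 1".** Theorem 1 below reads this phrase as a limit of probabilities, which is how "as $N\to\infty$" is used in Proposition 1 of Marrero (2022). Eventual almost sure equality of the sets is false under the stated hypotheses. So is the almost sure convergence of the critical value asserted in the original proof. The latter is proved here when the number of batches grows faster than $\log N$.
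3. **An extension to estimated continuation values.** The proof also covers consistent, independently simulated continuation values, provided that the comparisons are centered at their conditional means.

### 1.2 Organization of the Paper

Sections 2 and 3 give the notation and the sampling model. Section 4 describes SBMCC and states the results. Section 5 presents two examples that mark their limits, and Section 6 concludes. The proofs are in Appendix A.

## 2 OVERVIEW AND BACKGROUND

### 2.1 Markov Decision Process Models

Consider a finite-horizon MDP with finitely many states and actions, rewards $r_t(s,a,\omega)$, transitions $f_{t+1}(s,a,\omega)$, and discount factor $\gamma\in(0,1]$. Fix a policy $\pi$, an epoch $t$, a state $s$, and a level $\alpha\in(0,1)$. These are suppressed in the notation. Let $Q(a)$ be the expected discounted reward from taking action $a$ and then following $\pi$. The *control* is $c=\pi_t(s)$, and the other actions are the *alternatives*. All maxima over $a$ range over the alternatives.

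### 2.2 Multiple Comparisons with a Control

Suppose each action has $N$ observations, with variance $\sigma^2(a)$, sample mean $\hat Q(a)$, and sample variance $\hat\sigma^2(a)$. For an alternative $a$, put

$$D_a=Q(c)-Q(a),\qquad v_a^2=\sigma^2(c)+\sigma^2(a),$$

and define $\hat D_a$ and $\hat v_a$ in the same way from the sample quantities. The maximal root statistic is

$$R=\max_a \frac{\sqrt N\,|\hat D_a-D_a|}{\hat v_a}.$$

Throughout, a ratio with zero denominator is set to 0. Let $d_N$ be any $(1-\alpha)$-quantile of $R$, meaning that $\mathbb P(R<d_N)\le 1-\alpha\le\mathbb P(R\le d_N)$. This includes every solution of $\mathbb P(R\le d_N)=1-\alpha$.

### 2.3 Sets of Similar-Performing Actions

**Definition 1** (Marrero 2022) The set of *α-nonsignificant actions* is

$$\Pi=\{c\}\cup\{a\ne c:\sqrt N\,|\hat D_a|\le d_N\hat v_a\}.$$

This set is an ideal, because $d_N$ depends on the unknown distribution of the output.

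## 3 SIMULATION-BASED POLICY EVALUATION

Let $V$ be the value function of $\pi$ at epoch $t+1$. An observation of action $a$ has the form

$$X^n(a)=r_t(s,a,\omega^n_a)+\gamma V\big(f_{t+1}(s,a,\omega^n_a)\big).\tag{1}$$

Only the following properties are needed.

**Assumption 1** The vectors $X^1,X^2,\dots$ are iid, with means $Q(a)$ and finite variances $\sigma^2(a)$. For each alternative $a$, the difference $X^1(c)-X^1(a)$ is not almost surely constant.

The analysis in Marrero (2022) uses this model, with independence across actions in addition. In that case the last clause says only that $v_a>0$, without which the root statistic is $0/0$. An alternative with $v_a=0$ is compared with the control without error. The ideal and computed sets treat it identically, so it can be set aside.

In the implemented algorithm, $V$ in (1) is replaced by an estimate. Proposition 2 addresses that version.

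## 4 SIMULATION-BASED MULTIPLE COMPARISONS WITH A CONTROL

Split the first $N=BK$ observations into $B\ge2$ consecutive batches of size $K\ge2$. Let $\bar Q^b(a)$, $\bar D_{a,b}$, and $\bar v_{a,b}$ be the versions of $\hat Q(a)$, $\hat D_a$, and $\hat v_a$ computed from batch $b$. SBMCC calculates

$$M_b=\max_a\frac{\sqrt K\,|\bar D_{a,b}-\hat D_a|}{\bar v_{a,b}},\qquad \hat H(x)=\frac1B\sum_{b=1}^B\mathbf 1\{M_b\le x\},\qquad \hat d=\inf\{x:\hat H(x)\ge1-\alpha\},$$

and

$$\hat\zeta^2(a)=\frac1{B-1}\sum_{b=1}^B\big(\bar Q^b(a)-\hat Q(a)\big)^2,\qquad \tilde v_a^2=K\big[\hat\zeta^2(c)+\hat\zeta^2(a)\big].$$

It returns

$$\hat\Pi=\{c\}\cup\{a\neq c:\sqrt N\,|\hat D_a|\le\hat d\,\tilde v_a\}.$$

Since $\tilde v_a^2/N=B^{-1}[\hat\zeta^2(c)+\hat\zeta^2(a)]$, this is the set in Theorem 1 of Marrero (2022).

### 4.1 Analysis of the SBMCC Algorithm

Limits are taken along a *schedule*: a deterministic sequence of pairs $(B,K)$ in which $N$ strictly increases and both $B$ and $K$ tend to infinity.

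**Theorem 1** Under Assumption 1, there is a constant $d>0$ such that, along every schedule:

(a) $d_N\to d$, and $\hat d\to d$ in probability;

(b) $\mathbb P\big(\sqrt N\,|\hat D_a-D_a|\le\hat d\,\tilde v_a\text{ for every alternative }a\big)\to1-\alpha$;

(c) $\mathbb P(\hat\Pi=\Pi)\to1$.

Part (c) is the main theorem of Marrero (2022), and part (b) is the coverage guarantee that accompanies it. The next two results are supplements and play no part in its proof. The first gives an almost sure version.

**Proposition 1** Under Assumption 1, if $B/\log N\to\infty$ along the schedule, then $\hat d\to d$ almost surely. If the observations are also bounded, then the ratio $\hat d\,\tilde v_a/(d_N\hat v_a)$ of the thresholds defining $\hat\Pi$ and $\Pi$ tends to 1 almost surely for every alternative $a$.

The second allows the continuation values to be estimated.

**Proposition 2** Suppose the observations (1) satisfy Assumption 1, with disturbance vectors that are iid over $n$. Replace $V$ by an estimate $\hat V$ that is independent of these disturbances and converges to $V$ in probability. Then Theorem 1 holds with $D_a$ replaced by $\mathbb E[\hat D_a\mid\hat V]$, both in $R$ and in part (b).

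The backward recursion of Marrero (2022) simulates the epochs independently and produces such an estimate. Indeed, its error at an epoch is at most the error of a sample mean of (1) plus $\gamma$ times the largest error at the next epoch. Consistency follows by backward induction from the law of large numbers.

## 5 CASE STUDY: TWO-ACTION MODELS

### 5.1 Almost Sure Convergence Can Fail

Consider a single decision with terminal reward zero. The control pays 1, and the only alternative pays 0 or 2 with equal probability. The observations are bounded and satisfy Assumption 1.

**Proposition 3** In this model there is a schedule along which, almost surely, $\hat d<d/2$ and $\hat\Pi\ne\Pi$ for infinitely many $N$.

Thus convergence in probability cannot be replaced by almost sure convergence in Theorem 1 without an additional hypothesis.

### 5.2 Conditional Centering Is Needed

Now let the control pay 0 and lead to a state with terminal reward 0. Let the alternative pay a reward of variance 1 and lead to a state whose terminal reward has variance $\tau^2\in(0,\infty)$. Estimate the mean of that terminal reward from $N$ independent draws, and use this estimate in all batches.

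The estimate shifts all observations of the alternative equally, so it changes neither $\hat d$ nor $\tilde v_a$. Hence $\hat d\,\tilde v_a\to d$ in probability, while $\sqrt N(\hat D_a-D_a)$ is asymptotically normal with variance $1+\gamma^2\tau^2$. With $\Phi$ the standard normal distribution function, the coverage of the true $D_a$ tends to

$$2\Phi\big(d/\sqrt{1+\gamma^2\tau^2}\big)-1<2\Phi(d)-1=1-\alpha.$$

The change of center in Proposition 2 therefore cannot be omitted. Song and Marrero (2026) also distinguish conditional coverage from coverage of the true values in a numerical study of a related procedure.

## 6 CONCLUSIONS

Under Assumption 1, SBMCC recovers the ideal set with probability tending to one for two reasons. Any two batch statistics are asymptotically independent, and the batch means variance is essentially an average of squares plus orthogonal cross products. Almost sure convergence of the critical value needs a restriction on the schedule, and $B/\log N\to\infty$ is sufficient. Finding the weakest such restriction is left for future work.

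## A PROOF OF ANALYTICAL RESULTS

### A.1 Proof of Theorem 1

Write $\Rightarrow$ for convergence in distribution. By the central limit theorem and the law of large numbers,

$$\Big(\sqrt N(\hat D_a-D_a)/v_a\Big)_a\Rightarrow G,\qquad \hat v_a\to v_a\ \text{ in probability},\tag{2}$$

where $G$ is a centered Gaussian vector whose coordinates have positive variances. The same limits hold for a single batch, with $K$ in place of $N$.

Let $H$ be the distribution function of $M=\max_a|G_a|$. It is continuous because no $|G_a|$ has an atom. It is also strictly increasing on $[0,\infty)$. To see this, write $G=L\xi$ with $\xi$ standard normal and $L\ne0$. For $0\le x<y$, the condition $x<\|L\xi\|_\infty<y$ defines a nonempty open set, which has positive probability. Let $d>0$ be the unique solution of $H(d)=1-\alpha$.

**Step 1: the critical value.** The variable $\sqrt K(\hat D_a-D_a)$ has mean zero and variance $O(1/B)$, so it tends to 0 in probability. Batches 1 and 2 are independent. Hence (2) and Slutsky's lemma give $(M_1,M_2)\Rightarrow(M,M')$, where $M'$ is an independent copy of $M$.

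Fix $x$ and put $I_b=\mathbf 1\{M_b\le x\}-H(x)$. The joint limit gives $\mathbb E[I_1I_2]\to0$. Since the $I_b$ are exchangeable and bounded by 1,

$$\mathbb E\big(\hat H(x)-H(x)\big)^2\le\frac1B+\big|\mathbb E[I_1I_2]\big|\to0.$$

Taking $x=d\pm\varepsilon$ shows that $\hat H(d-\varepsilon)<1-\alpha<\hat H(d+\varepsilon)$ with probability tending to one. These inequalities force $|\hat d-d|\le\varepsilon$. By (2), $R\Rightarrow M$, so the distribution function of $R$ eventually satisfies the same inequalities, and $d_N\to d$. This proves (a).

**Step 2: the variance.** Fix any action, possibly the control. Let $Y_1,\dots,Y_N$ be its observations minus their expectation, and let $\sigma^2$ be their variance. Put $Z_b=K^{-1/2}\sum_{n\in\text{batch }b}Y_n$ and $\bar Z=B^{-1}\sum_bZ_b$. Expanding the squares gives

$$\frac{B-1}{B}\,K\hat\zeta^2=\frac1B\sum_bZ_b^2-\bar Z^2=\frac1N\sum_nY_n^2+\frac2N\sum_{\substack{m<n\\ \text{same batch}}}Y_mY_n-\bar Z^2.\tag{3}$$

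The first term on the right tends to $\sigma^2$ by the law of large numbers. The products $Y_mY_n$ are pairwise orthogonal, each with second moment $\sigma^4$. The second term therefore has mean square $4N^{-2}B\binom K2\sigma^4\le2\sigma^4/B$. Finally, $\mathbb E\bar Z^2=\sigma^2/B$. Thus $K\hat\zeta^2\to\sigma^2$ in probability, and so $\tilde v_a\to v_a$ in probability.

**Step 3: the conclusions.** By (2), the first two steps, and Slutsky's lemma,

$$\max_a\frac{\sqrt N\,|\hat D_a-D_a|}{\tilde v_a}-\hat d\ \Rightarrow\ M-d.$$

All $\tilde v_a$ are positive with probability tending to one, so the probability in (b) tends to $H(d)=1-\alpha$.

For (c), both thresholds $\hat d\,\tilde v_a$ and $d_N\hat v_a$ tend to $d\,v_a$ in probability. The sets disagree about $a$ only if $\sqrt N|\hat D_a|$ lies between these thresholds. For every $\varepsilon>0$, the probability of such a disagreement is therefore at most

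$$\mathbb P\Big(\big|\sqrt N\,|\hat D_a|/v_a-d\big|\le\varepsilon\Big)+o(1).$$

By (2), this bound tends to 0 if $D_a\ne0$, and to $\mathbb P\big(\big||G_a|-d\big|\le\varepsilon\big)$ if $D_a=0$. Let $\varepsilon\downarrow0$ and sum over the finitely many alternatives. □

### A.2 Proof of Proposition 1

Put $\eta=B^{-1/4}$ and

$$M_b^\pm=\max_a\frac{\sqrt K\,|\bar D_{a,b}-D_a|\pm\eta}{\bar v_{a,b}}.$$

By the law of the iterated logarithm for iid variables with finite variance, almost surely

$$\sqrt K\,|\hat D_a-D_a|=O\big(\sqrt{(\log\log N)/B}\big)=o(\eta).$$

Thus, almost surely, $M_b^-\le M_b\le M_b^+$ for all $b$ once $N$ is large.

For either sign, the $M_b^\pm$ are iid over $b$, and $M_1^\pm\Rightarrow M$. By Hoeffding's (1963) inequality, their empirical distribution function at $x$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2B\varepsilon^2}$. This bound is summable over the schedule because $B/\log N\to\infty$. The Borel–Cantelli lemma and the sandwich give $\hat H(x)\to H(x)$ almost surely. Taking $x=d\pm1/j$ for $j=1,2,\dots$ gives $\hat d\to d$ almost surely.

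Now suppose the observations lie in an interval of length $\ell$. Hoeffding's inequality gives $\mathbb P(Z_b^2>u)\le2e^{-2u/\ell^2}$ for all $K$. Bernstein's inequality for independent variables with such exponential tails (Vershynin 2018, Section 2.8) gives

$$\mathbb P\Big(\Big|\frac1B\sum_bZ_b^2-\sigma^2\Big|>\varepsilon\Big)\le2e^{-\kappa B},$$

where $\kappa>0$ depends only on $\ell$ and $\varepsilon$. This bound is summable too, and $\bar Z\to0$ almost surely by the law of the iterated logarithm. The first equality in (3) now yields $\tilde v_a\to v_a$ almost surely. Since $\hat v_a\to v_a$ almost surely and $d_N\to d$, the ratio of thresholds tends to 1. □

### A.3 Proof of Proposition 2

First let $\hat V$ be deterministic, with $e_N=\|\hat V-V\|_\infty\to0$. The replacement adds to each observation a term bounded by $e_N$, and the modified observation vectors are still iid for each $N$.

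The centered, normalized sums in (2) change by $O(e_N)$ in $L^2$. A sample standard deviation is a seminorm of the data, so it changes by at most $\sqrt2\,e_N$. Hence (2) and its batch version hold with the new centers, and Step 1 applies unchanged.

The quantity $(K\hat\zeta^2)^{1/2}$ is also a seminorm of the data. Its mean square for the added terms equals their variance, which is at most $e_N^2$. The conclusion of Step 2 therefore persists.

In Step 3, the center $D_a$ now depends on $N$. Any subsequence has a further subsequence along which $\sqrt N D_a/v_a$ tends to some $\mu\in[-\infty,\infty]$. The bound there then tends to 0 if $\mu$ is infinite, and to $\mathbb P\big(\big||G_a+\mu|-d\big|\le\varepsilon\big)$ otherwise. Letting $\varepsilon\downarrow0$ finishes the deterministic case.

For random $\hat V$, any subsequence has a further subsequence along which $\hat V\to V$ almost surely. Condition on $\hat V$ and apply bounded convergence. This gives $R\Rightarrow M$, and hence $d_N\to d$, as well as the rest of (a) and (b). It also gives (c), whose proof uses nothing about $d_N$ except its limit. □

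### A.4 Proof of Proposition 3

Let $a$ be the alternative, and define $Z_b$ and $\bar Z$ for it as in Step 2. Here $D_a=0$, $v_a=1$, and $\sqrt N|\hat D_a|=\sqrt B|\bar Z|$. Put $\varepsilon=\min(d,1)/5$. For fixed $B\ge2$, define

$$E_{B,K}=\Big\{d/2<\sqrt B\,|\bar Z|<3d/4,\ \ \max_b|Z_b-\bar Z|<\varepsilon\Big\}.$$

As $K\to\infty$, the vector $(Z_1,\dots,Z_B)$ converges in distribution to a standard normal vector. The conditions above define a nonempty open set, so $\liminf_K\mathbb P(E_{B,K})>0$. Thus $E_{B,K}$ occurs for infinitely many $K$ with positive probability.

For large $K$, a given finite permutation of the observations acts within batch 1. The event that infinitely many $E_{B,K}$ occur is therefore invariant under finite permutations. By the Hewitt–Savage zero–one law, it has probability one.

Since every $Y_n^2$ equals 1,

$$\bar v_{a,b}^2=\frac{K-Z_b^2}{K-1},\qquad \hat v_a^2=\frac{N-B\bar Z^2}{N-1}.$$

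Both tend to 1 uniformly on $E_{B,K}$ as $K\to\infty$. Also, $d_N\to d$, because $R\Rightarrow M$ irrespective of the batching. So for all $K$ beyond a deterministic bound depending on $B$, the event $E_{B,K}$ implies $\hat d<2\varepsilon<d/2$, $\tilde v_a<2\varepsilon$, and

$$\hat d\,\tilde v_a<4\varepsilon^2<d/2<\sqrt N\,|\hat D_a|<3d/4<d_N\hat v_a.$$

In particular, $a\in\Pi\setminus\hat\Pi$.

For $B=2,3,\dots$, choose a finite interval $J_B$ of batch sizes, beyond this bound and beyond the preceding interval, such that

$$\mathbb P\Big(\bigcup_{K\in J_B}E_{B,K}\Big)\ge1-2^{-B}.$$

Listing the pairs $(B,K)$ with $K\in J_B$ in order gives a schedule. By the Borel–Cantelli lemma, almost surely infinitely many of the events $E_{B,K}$ occur along it. □

## REFERENCES

Bücher, A., and I. Kojadinovic. 2019. "A Note on Conditional versus Joint Unconditional Weak Convergence in Bootstrap Consistency Results". *Journal of Theoretical Probability* 32. arXiv:1706.01031.

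Damerdji, H. 1995. "Mean-Square Consistency of the Variance Estimator in Steady-State Simulation Output Analysis". *Operations Research* 43(2):282–291.

Hoeffding, W. 1952. "The Large-Sample Power of Tests Based on Permutations of Observations". *Annals of Mathematical Statistics* 23(2):169–192.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58(301):13–30.

Marrero, W. J. 2022. "Simulation-Based Sets of Similar-Performing Actions in Finite Markov Decision Process Models". In *Proceedings of the 2022 Winter Simulation Conference*.

Marrero, W. J., M. S. Lavieri, A. Tewari, J. B. Sussman, and R. A. Hayward. 2021. "Data-Driven Ranges of Near-Optimal Actions for Finite Markov Decision Processes". *Optimization Online*.

Politis, D. N. 2021. "Scalable Subsampling: Computation, Aggregation and Inference". arXiv:2112.06434.

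Politis, D. N., and J. P. Romano. 1994. "Large Sample Confidence Regions Based on Subsamples under Minimal Assumptions". *Annals of Statistics* 22(4):2031–2050.

Romano, J. P., and A. M. Shaikh. 2012. "On the Uniform Asymptotic Validity of Subsampling and the Bootstrap". *Annals of Statistics* 40(6). arXiv:1204.2762.

Song, Z. H., and W. Marrero. 2026. "Flexible Near-Optimal Policies under Model Uncertainty". arXiv:2611.38300.

Tewes, J., D. N. Politis, and D. J. Nordman. 2019. "Convolved Subsampling Estimation with Applications to Block Bootstrap". *Annals of Statistics* 47(1). arXiv:1706.07237.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge, UK: Cambridge University Press.
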